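# The Exact Rate–Detection Trade-off of Linear Codes on the Binary-Input AWGN Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—In slotted asynchronous transmission, the receiver must distinguish a packet from noise and decode it. We determine the largest rate at which binary linear codes and their cosets can do this over the binary-input additive white Gaussian noise (BI-AWGN) channel. The false alarm and missed detection probabilities decay with prescribed positive exponents, while the decoding error probability only has to vanish. The result is a one-parameter formula that holds at every signal-to-noise ratio (SNR), and its converse covers every receiver. The optimum is attained by hybrid preamble and energy detection (HyPED), whose detector ignores all parity checks. Decoder-aided detection (DAD) therefore cannot increase the asymptotic rate of linear codes. The converse rests on a sharp inequality, valid at every blocklength, between the Chernoff function of a linear code and its mutual information. Finally, we show that nonlinear codes achieve strictly higher rates whenever the optimal linear rate lies strictly between zero and capacity.

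## I. Introduction

A receiver that does not know whether a slot is occupied has to detect a packet before it can use it. Joint detection and decoding (JDD) lets the payload contribute to this task. Detection favors codewords that resemble each other, whereas decoding requires them to be distinguishable.

Building on the asynchronous model of [1], Wang *et al.* [2], [3] posed the problem of finding the optimal error exponents for slotted transmission. They determined the false alarm exponent when no missed detection exponent is required, and gave inner and outer bounds when both are positive. Weinberger and Merhav [4], [5] derived the optimal receiver for a given code, its exact random coding exponents, and simplified rules including DAD. Lancho *et al.* [6] obtained finite-length bounds and used skewed input priors to aid detection. Their converse contains an optimization over all $n$-letter input distributions, and they evaluate it for fixed ensembles.

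Our starting point is the work of Obermüller *et al.* [7], who compare HyPED and DAD on the BI-AWGN channel. In their short-block simulations with linear codes, DAD is clearly the better scheme. They leave open how to design codes for both tasks, how to bound optimal JDD, and how to obtain a rate converse for DAD. Common to these questions is whether the parity checks of a well-designed code can replace a preamble at a lower cost in rate.

We answer this for linear codes in the regime of positive detection exponents and vanishing decoding error. The contributions are the following.

- We prove that the Chernoff function of a linear code never exceeds that of a preamble followed by uncoded bits conveying the same mutual information (Theorem 1).
- We deduce an explicit finite-length converse for all linear codes and all receivers, including DAD (Theorem 2).
- We determine the optimal asymptotic rate of linear codes and show that HyPED attains it (Theorem 3).
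- We show that nonlinear codes exceed this rate whenever it is positive and below capacity. The ratio of the two rates is unbounded over SNRs and exponents (Theorem 4).

Linear codes achieve the capacity of this channel, so the loss in Theorem 4 is caused by the detection requirement alone.

Limitations of linear codes have also been studied for distributed hypothesis testing [8] and lossy compression [9]. The closest inequality known to us is that of Erez, Ordentlich and Shamai [10]. It compares the fractions of capacity that a linear code attains on a binary symmetric channel (BSC) and on an erasure channel, and it does not involve detection. Our proof uses the drift representation of relative entropy due to Föllmer, in the form given by Lehec [11]. It also uses a variance identity for bit estimates of linear codes, of the kind exploited by Reeves and Pfister [12].

*Notation:* Logarithms are natural and rates are in nats. Vectors are bold, and $\odot$ is the componentwise product. We write $\bar\alpha=1-\alpha$ and $(u)_+=\max\{u,0\}$. Relative entropy is $D(\cdot\|\cdot)$, and $Z\sim\mathcal N(0,1)$. Gaussian tails justify all differentiations under the integral sign and all integrations by parts.

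## II. Preliminaries

### A. System Model and Performance Metrics

Let $\sigma^2$ be the noise variance and $s=1/\sigma^2=2E_{\rm S}/N_0$. After scaling by $s$, the observation in a slot of length $n$ is
$$\mathbf Y=s\mathbf X+\sqrt s\,\mathbf Z,\qquad \mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_n).$$
An idle transmitter sends $\mathbf X=\mathbf 0$. An active one sends a uniformly chosen word of a codebook $\mathcal C\subseteq\{\pm1\}^n$ of size $M$. The corresponding output laws are $P_0$ and $P_{\mathcal C}$. The capacity of the synchronous channel is $C$.

The receiver outputs a codeword or declares the slot empty. The false alarm probability $P_{\rm FA}$ is the probability that it outputs a codeword in an idle slot. The missed detection probability $P_{\rm MD}$ is the probability that it declares an active slot empty. The inclusive error probability $P_{\rm IE}$ is the probability that it fails to output the transmitted word in an active slot.

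We call $\mathcal C$ *linear* if it is the $\pm1$ image of a coset of a binary linear code. This allows preambles, scrambling, repetition and cyclic redundancy checks. Fixed sign changes preserve $P_0$, so in proofs we may assume that $\mathcal C$ is a group under $\odot$.

With $\ell=\ln(dP_{\mathcal C}/dP_0)$, the *Chernoff function* of the code is
$$\Psi_{\mathcal C}(\alpha)=-\ln\int e^{\alpha\ell}\,dP_0,\qquad 0\le\alpha\le1 .$$

### B. Hybrid Preamble and Energy Detection

A HyPED frame consists of $n_{\rm p}$ symbols $+1$ followed by a payload of length $n_{\rm c}=n-n_{\rm p}$. The detector of [7] declares the slot active if
$$\ell_{\rm H}(\mathbf y)=\sum_{j\le n_{\rm p}}y_j+\sum_{j>n_{\rm p}}\ln\cosh y_j-\frac{ns}2\ \ge\ \gamma .\tag{1}$$
Define
$$\varphi(\alpha)=\ln\mathbb E\cosh^\alpha(\sqrt s Z),\qquad L_\alpha=\frac{\varphi(\alpha)-\alpha^2s/2}{\alpha\bar\alpha}.\tag{2}$$
The statistic $\ell_{\rm H}$ is the log-likelihood ratio of a frame with an uncoded payload, whose Chernoff function is
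$$\Psi_{\rm H}(\alpha)=\alpha\bar\alpha\,(ns/2-n_{\rm c}L_\alpha).$$
Thus $L_\alpha$ is the detection loss per payload symbol. The law of $\ell_{\rm H}$ is the same for every payload. Hence, for any payload code, Chernoff's bound gives
$$P_{\rm FA}\le e^{-\alpha\gamma-\Psi_{\rm H}(\alpha)},\qquad P_{\rm MD}\le e^{\bar\alpha\gamma-\Psi_{\rm H}(\alpha)}.\tag{3}$$

### C. Tilted Channels

For $\nu\in[0,1]$, let $\mu_\nu$ be the probability density proportional to $e^{-y^2/(2s)}\cosh^\nu y$, with expectation $\mathbb E_\nu$. Abbreviate $\tau=\tanh y$ and $G=\ln\cosh y$, so that $\varphi'(\nu)=\mathbb E_\nu G$. Define the channel
$$V_\nu(y|x)=\mu_\nu(y)(1+x\tanh y),\qquad x=\pm1 .$$
Then $V_1$ is the BI-AWGN channel. Under $V_\nu$, the magnitude $|Y|$ is independent of the input. Given $|Y|$, the sign of $Y$ is the output of a BSC with correlation $|\tau|$.

Let $i_\nu(b)$ be the mutual information of $V_\nu$ for an input with mean $b$, and let $C_\nu=i_\nu(0)$. A BSC with correlation $\theta$ has capacity $\chi(\theta)=\theta\operatorname{artanh}\theta+\frac12\ln(1-\theta^2)$, so $i_\nu(b)=\mathbb E_\nu[\chi(\tau)-\chi(b\tau)]$. Since $\chi''(\theta)=1/(1-\theta^2)$, Taylor's formula yields
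$$i_\nu(b)=\int_0^1 r_\rho(b)\frac{T_\nu(\rho)}{1-\rho^2}\,d\rho,\tag{4}$$
where
$$r_\rho(b)=\frac{1-b^2}{1-\rho^2b^2},\qquad T_\nu(\rho)=\mathbb E_\nu(|\tau|-\rho)_+ .$$

Let $q_\nu(s)=\mathbb E_\nu\tau^2$. The laws of $|Y|$ have monotone likelihood ratios in $s$ and in $\nu$, so $q_\nu(s)$ is strictly increasing in both. The heat equation gives $\partial_s\varphi(\alpha)=\frac\alpha2(1-\bar\alpha q_\alpha)$. Consequently,
$$L_\alpha=\frac12\int_0^s(1-q_\alpha(u))\,du,\qquad 
\lambda\triangleq s-2\varphi(\alpha)=\bar\alpha\int_0^s(1+\alpha q_\alpha(u))\,du.\tag{5}$$
The first formula extends $L_\alpha$ continuously to $[0,1]$, and $L_1=C$ by the I-MMSE relation [13]. In particular,
$$C<L_\alpha<s/2\qquad(0\le\alpha<1).\tag{6}$$
Finally, direct differentiation shows that
$$-(\tau\mu_\nu)'=(K_\nu-1)\mu_\nu,\qquad K_\nu\triangleq y\tau/s+(1-\nu)\tau^2 ,\tag{7}$$
and hence $\mathbb E_\nu K_\nu=1$.

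## III. Linear Codes for Joint Detection and Decoding and their Bounds

### A. Converse Bound on the Chernoff Function

**Theorem 1.** *For every $s>0$, every $\alpha\in(0,1)$ and every linear code $\mathcal C$ of length $n$, with $\mathbf X$ uniform on $\mathcal C$,*
$$\Psi_{\mathcal C}(\alpha)\le\alpha\bar\alpha\left(\frac{ns}2-\frac{L_\alpha}{C}\,I(\mathbf X;\mathbf Y)\right).\tag{8}$$
*Equality holds for a preamble followed by uncoded bits.*

The proof compares detection loss and information one coordinate at a time. Let $B_j^\nu$ be the conditional mean of $X_j$ given independent $V_\nu$-observations of $X_1,\dots,X_{j-1}$. Define the even functions
$$\kappa(b)=\frac{i_1(b)}C,\qquad 
\tilde\kappa(b)=1-b^2+\frac{i_\alpha(b)-C_\alpha(1-b^2)}{L_\alpha}.$$
With $\lambda$ from (5), define $\Gamma(b)\in[0,1]$ by
$$\frac{\Gamma(b)^2}{1-\Gamma(b)^2}=e^\lambda\frac{b^2}{1-b^2},\qquad\Gamma(\pm1)=1 .$$
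We need three lemmas. The first bounds the detection loss in terms of the predictions $B_j^\alpha$. The second shows that, for a linear code, the predictions $B_j^1$ are better by a definite amount. The third shows that this amount suffices.

**Lemma 1.** *For every codebook,*
$$\frac{ns}2-\frac{\Psi_{\mathcal C}(\alpha)}{\alpha\bar\alpha}\ge L_\alpha\sum_{j=1}^n\mathbb E\,\tilde\kappa(B_j^\alpha).$$

*Proof.* We use two standard facts. First, for every law $\tilde P$,
$$\Psi_{\mathcal C}(\alpha)\le\alpha D(\tilde P\|P_{\mathcal C})+\bar\alpha D(\tilde P\|P_0),\tag{9}$$
with equality if $d\tilde P\propto e^{\alpha\ell}dP_0$. Second, a Brownian motion with a bounded adapted drift $u_t$ has relative entropy at most $\frac12\mathbb E\int u_t^2dt$ with respect to Wiener measure. Equality holds if the drift is adapted to the resulting process itself [11].

*Step 1: A diffusion that realizes $V_\alpha$.* For $x=\pm1$, $t\in[0,s]$ and $U\sim\mathcal N(h,s-t)$, put
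$$F_x(t,h)=\mathbb E\big[e^{xU}\cosh^{-\bar\alpha}U\big],\qquad v_x=\partial_h\ln F_x=x-\bar\alpha\langle\tanh U\rangle_x .$$
Here $\langle\cdot\rangle_x$ is the mean under the normalized weight $e^{xU}\cosh^{-\bar\alpha}U$. The functions $v_x$ are bounded and Lipschitz in $h$. Since $0\le\langle\tanh U\rangle_+-\langle\tanh U\rangle_-\le2$, we have
$$a\triangleq(v_+-v_-)/2\in[\alpha,1].$$
Moreover, $a$ is even in $h$, because $F_-(t,h)=F_+(t,-h)$.

Let $X=\pm1$ have mean $b$, let $W$ be an independent Brownian motion, and solve
$$dH_t=v_X(t,H_t)\,dt+dW_t,\qquad H_0=0 .$$
Write $\mathbb E^b$ for expectation in this model. Given $X=x$, the path up to time $t$ has density $e^{-\varphi(\alpha)}F_x(t,H_t)$ with respect to Wiener measure. Therefore $H_s$ is a sufficient statistic for $X$, and its conditional law is $V_\alpha(\cdot|x)$. The posterior mean of $X$ at time $t$ is
$$m_t=\frac{b+\beta_t}{1+b\beta_t},\qquad\beta_t=\frac{F_+-F_-}{F_++F_-}(t,H_t).$$
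The drift $v_X$ differs from its conditional mean given the past of $H$ by $a(X-m_t)$. Thus the innovation $\hat W=W+\int a(X-m_t)\,dt$ is a Brownian motion in the filtration of $H$. Applying the entropy formula with and without conditioning on $X$, and subtracting, gives
$$i_\alpha(b)=\tfrac12\,\mathbb E^b\!\int_0^s a^2(1-m_t^2)\,dt.\tag{10}$$

*Step 2: A trial law for (9).* Define
$$\tilde Y=\hat W_s+\alpha\int_0^s m_t\,dt
=sX+W_s-\int_0^s\big[\bar\alpha m_t+(1-a)(X-m_t)\big]dt .$$
Carry out this construction for $X_1,\dots,X_n$ in succession, with independent Brownian motions. For coordinate $j$, use $b=B_j^\alpha$, the conditional mean of $X_j$ given the earlier paths $H$. Let $\tilde P$ be the law of $\tilde{\mathbf Y}$. The first expression for $\tilde Y$ and data processing give
$$D(\tilde P\|P_0)\le\tfrac12\sum_j\mathbb E\int_0^s\alpha^2m_t^2\,dt .$$
The second expression, used conditionally on $\mathbf X$, gives
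$$D(\tilde P\|P_{\mathcal C})\le D(P_{\tilde{\mathbf Y}|\mathbf X}\|P_{\mathbf Y|\mathbf X}\,|\,P_{\mathbf X})
\le\tfrac12\sum_j\mathbb E\int_0^s\big[\bar\alpha^2m_t^2+(1-a)^2(1-m_t^2)\big]dt .$$
Substituting in (9), and writing $w=1-(1-a)^2/\bar\alpha$, we obtain
$$\frac{ns}2-\frac{\Psi_{\mathcal C}(\alpha)}{\alpha\bar\alpha}\ge\sum_j\mathbb E\,\Pi(B_j^\alpha),\qquad
\Pi(b)\triangleq\tfrac12\,\mathbb E^b\!\int_0^s w(1-m_t^2)\,dt.\tag{11}$$

*Step 3: $\Pi(0)=L_\alpha$.* Take a single uniform bit. The conditional mean of $v_X$ is then $\partial_h\ln(F_++F_-)=\alpha m_t$. Hence $\hat W+\alpha\int m_t\,dt=H$ and $\tilde Y=H_s\sim\mu_\alpha$, so (9) is an equality.

The other bounds in Step 2 are equalities as well. The drifts are adapted to $H$ (given $X$, in the second bound), and the path likelihood ratios depend only on $H_s$. In addition, $V_\alpha$ and $V_1$ induce the same posterior of $X$ given the output. Thus (11) is an equality for this code, and (2) gives $\Pi(0)=L_\alpha$.

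*Step 4: Other priors.* Since $0\le1-a\le\bar\alpha$, we have $w\ge a\ge a^2$. The path law for prior mean $b$ has density $1+b\beta_t$ relative to that for prior mean $0$. Also,
$$1-m_t^2=\frac{(1-b^2)(1-\beta_t^2)}{(1+b\beta_t)^2}.$$
Using the symmetry $H\mapsto-H$, we find
$$\mathbb E^b\big[(w-a^2)(1-m_t^2)\big]
=\mathbb E^0\Big[(w-a^2)(1-\beta_t^2)\frac{1-b^2}{1-b^2\beta_t^2}\Big]
\ge(1-b^2)\,\mathbb E^0\big[(w-a^2)(1-\beta_t^2)\big].$$
Integrating over $t$ and using (10) gives $\Pi(b)-i_\alpha(b)\ge(1-b^2)(L_\alpha-C_\alpha)$. This says that $\Pi\ge L_\alpha\tilde\kappa$, and (11) proves the lemma. ∎

The next lemma is the only place where the proof of Theorem 1 uses linearity.

**Lemma 2.** *For a linear code and every $j$,*
$$\mathbb E\,\kappa(B_j^1)\le\mathbb E\,\kappa\big(\Gamma(B_j^\alpha)\big).$$

*Proof.* *Step 1: Coupling the magnitudes.* We have
$$G=\sum_{k\ge1}\frac{\tau^{2k}}{2k},\qquad sK_\nu=s(1-\nu)\tau^2+\sum_{k\ge1}\frac{\tau^{2k}}{2k-1}.$$
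The ratios of corresponding coefficients increase with $k$, so $G/K_\nu$ increases with $|y|$. The function $G-\varphi'(\nu)K_\nu$ has mean zero under $\mu_\nu$. It therefore changes sign once in $|y|$, from negative to positive.

Fix $u>0$ and define $y_\nu$ by $\sinh y_\nu=ue^{\varphi(\nu)}$. Then $dy_\nu/d\nu=\varphi'(\nu)\tanh y_\nu$, and (7) gives
$$\frac d{d\nu}\mu_\nu\{|y|>y_\nu\}
=\mathbb E_\nu\big[(G-\varphi'(\nu)K_\nu)\,1\{|y|>y_\nu\}\big]\ge0 .$$
Thus $e^{-\varphi(\nu)}\sinh|Y|$ is stochastically increasing in $\nu$. Since $\lambda=2(\varphi(1)-\varphi(\alpha))$, the output magnitudes of $V_\alpha$ and $V_1$ can be coupled so that
$$\sinh^2|Y^1|\ge e^\lambda\sinh^2|Y^\alpha| .$$

Use this coupling independently in each coordinate $l<j$, and condition on all magnitudes. The signs $O_l$ for $V_\alpha$ and $O_l'$ for $V_1$ are then BSC outputs, with correlations $\theta_l,\theta_l'\in(0,1)$ satisfying
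$$\frac{\theta_l'^2}{1-\theta_l'^2}\ge e^\lambda\frac{\theta_l^2}{1-\theta_l^2}.\tag{12}$$
All expectations below are conditional on the magnitudes.

*Step 2: A variance identity.* If $X_j$ is constant, both sides of the lemma vanish. Otherwise $X_j$ is uniform. Write $B(\mathbf O)=\mathbb E[X_j|\mathbf O]$ and $B'=\mathbb E[X_j|\mathbf O']$. The group property gives
$$B(\mathbf x_{<j}\odot\mathbf o)=x_jB(\mathbf o)\qquad(\mathbf x\in\mathcal C).$$
Hence $B$ has a symmetric law, and its law given $\mathbf X$ depends only on $X_j$. The same holds for $B'$.

Fix $\rho\in[0,1)$ and put $\bar r=\mathbb E\,r_\rho(B)$. Now reweight the codewords by $1+\rho x_j$, so that $X_j$ has mean $\rho$. Under this prior, the posterior mean of $X_j$ is $f(\mathbf O)=(\rho+B)/(1+\rho B)$. Its mean square error, written as an expectation under the uniform prior, is
$$(1-\rho^2)\,\mathbb E\frac{1-B^2}{1+\rho B}=(1-\rho^2)\,\bar r .\tag{13}$$
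Let $\eta=1-\bar r$. Under the reweighted prior, $\operatorname{Var}f=\operatorname{Cov}(f,X_j)=(1-\rho^2)\eta$. Because $\mathbb E[f|\mathbf X]$ depends only on the binary variable $X_j$, it follows that
$$\mathbb E[f|\mathbf X]=\rho+\eta(X_j-\rho),\qquad 
\mathbb E\operatorname{Var}(f|\mathbf X)=(1-\rho^2)\eta\bar r .$$

*Step 3: Transferring the estimator.* Regard $f$ as a multilinear polynomial, and let $\tilde f$ be its value at the arguments $(\theta_l/\theta_l')O_l'$. Given $\mathbf X$, these arguments are independent and have the same means as the $O_l$. By (12), their variances are at most $e^{-\lambda}$ times those of the $O_l$. Expanding the polynomial about these means produces orthogonal terms. Therefore
$$\mathbb E[\tilde f|\mathbf X]=\mathbb E[f|\mathbf X],\qquad
\operatorname{Var}(\tilde f|\mathbf X)\le e^{-\lambda}\operatorname{Var}(f|\mathbf X).$$
Under the reweighted prior, the estimator $\rho+(\tilde f-\rho)/(\eta+e^{-\lambda}\bar r)$ thus has mean square error at most $(1-\rho^2)N(\bar r)$, where
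$$N(r)=\frac r{r+e^\lambda(1-r)} .$$
The minimum mean square error given $\mathbf O'$ is given by (13) with $B'$ in place of $B$. Moreover, $N$ is convex on $[0,1]$ and $N(r_\rho(b))=r_\rho(\Gamma(b))$. Under the uniform prior, we conclude that
$$\mathbb E\,r_\rho(B')\le N\big(\mathbb E\,r_\rho(B)\big)\le\mathbb E\,r_\rho(\Gamma(B)).$$
By (4), $\kappa$ is a positive mixture of the functions $r_\rho$. Integrating over $\rho$ and averaging over the magnitudes finishes the proof. ∎

**Lemma 3.** *For all $s>0$, $\alpha\in(0,1)$ and $b\in[-1,1]$, we have $\kappa(\Gamma(b))\le\tilde\kappa(b)$.*

*Proof.* Equality holds for $|b|\in\{0,1\}$, so assume $0<|b|<1$. Put $\delta=1-e^{-2\lambda/3}$. We show that
$$\kappa(\Gamma(b))\le(1-\delta b^2)\,\kappa(b)\le\tilde\kappa(b).\tag{14}$$
Let $z=(1-b^2)/b^2$ and $c=1/(1-\rho^2)$. By (4), $\pi(d\rho)=c\,T_1(\rho)\,d\rho/C$ is a probability measure, and
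$$r_\rho=\frac{cz}{1+cz},\qquad\kappa=\int r_\rho\,d\pi .$$
The map $\Gamma$ replaces $z$ by $e^{-\lambda}z$.

*Step 1: The left inequality.* The derivative $d\ln\kappa/d\ln z$ is the mean of
$$1-r_\rho=\frac{b^2(1-\rho^2)}{1-\rho^2b^2}$$
under a weight proportional to $cT_1(\rho)\,d\rho/(1-\rho^2b^2)$. Both $1-r_\rho$ and $cT_1$ are nonincreasing in $\rho$. For the latter, note that $(|\tau|-\rho)_+/(1-\rho)$ is nonincreasing. Chebyshev's association inequality gives
$$\frac{d\ln\kappa}{d\ln z}
\ge b^2\,\frac{\int_0^1\frac{1-\rho^2}{(1-\rho^2b^2)^2}d\rho}{\int_0^1\frac{d\rho}{1-\rho^2b^2}}
=b^2\,\frac{\sum_{k\ge0}\frac{2k+2}{2k+3}\frac{b^{2k}}{2k+1}}{\sum_{k\ge0}\frac{b^{2k}}{2k+1}}
\ge\frac{2}{3(1+z)} .$$
Integrating from $e^{-\lambda}z$ to $z$ yields
$$\frac{\kappa(\Gamma(b))}{\kappa(b)}\le\big(1+(e^\lambda-1)b^2\big)^{-2/3}\le1-\delta b^2 ,$$
where the last step uses convexity in $b^2\in[0,1]$.

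*Step 2: Reducing the right inequality to one moment.* Since $r_\rho-r_0=\rho^2b^2r_\rho$, formula (4) gives
$$\kappa-\tilde\kappa=b^2\int r_\rho\,\omega\,d\pi,\qquad
\omega(\rho)=\rho^2\Big(1-\frac{C\,T_\alpha(\rho)}{L_\alpha T_1(\rho)}\Big).$$
We must show that $\int r_\rho(\omega-\delta)\,d\pi\le0$.

The ratio $\mu_\alpha/\mu_1$ decreases in $|\tau|$. Taking upper tail integrals preserves a decreasing ratio, and doing so twice shows that $T_\alpha/T_1$ is nonincreasing. Hence $\omega$ is nondecreasing once it is positive. So $\omega-\delta$ changes sign at most once, from negative to positive. The function $r_\rho/c=z/(1+cz)$ is positive and decreasing in $\rho$. It therefore suffices to prove
$$\int c\,(\omega-\delta)\,d\pi\le0 .\tag{15}$$

Let $\xi=G-y\tau/2$, $\Xi_\nu=\mathbb E_\nu\xi$ and $p=2C/s\in(0,1)$. The second derivative of $\frac12\rho\operatorname{artanh}\rho$ is $c^2$, so Taylor's formula gives
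$$\int_0^1c^2T_\nu\,d\rho=\tfrac12\mathbb E_\nu[y\tau],\qquad
\int_0^1\rho^2c^2T_\nu\,d\rho=\tfrac12\mathbb E_\nu[y\tau]-C_\nu=\Xi_\nu\ge0 .\tag{16}$$
By (7), $\mathbb E_1[y\tau]=s$. Thus $\int c\,d\pi=1/p$ and $2\Xi_1/s=1-p$, and (15) becomes
$$p+\frac C{L_\alpha}\cdot\frac{2\Xi_\alpha}s\ge e^{-2\lambda/3}.\tag{17}$$

*Step 3: $C/L_\alpha\ge e^{-\lambda/4}$.* Write $\lambda(u)$ for $\lambda$ at SNR $u$. From $\cosh^{\alpha-2}\le\cosh^{-1}$ (both meaning powers of $\cosh$), we get
$$1-q_\alpha(u)\le e^{\lambda(u)/2}(1-q_1(u)).$$
By (5), $\lambda(u)$ is convex and vanishes at zero, so $\lambda(u)\le u\lambda/s$ for $u\le s$. Therefore
$$C\ge\frac12\int_0^s(1-q_\alpha(u))\,e^{-u\lambda/(2s)}\,du\ge L_\alpha e^{-\lambda/4}.$$
The last step is Jensen's inequality, since the mean of $u$ under the decreasing weight $1-q_\alpha(u)$ is at most $s/2$.

*Step 4: A lower bound on $\Xi_\alpha$.* We have $2\xi'=\tau-y(1-\tau^2)$, so $\xi$ increases in $|y|$. The function $sK_\nu-G=\chi(\tau)+s(1-\nu)\tau^2$ also increases in $|y|$. Association, (7) and $y\tau\ge\tau^2$ give
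$$\frac{d\Xi_\nu}{d\nu}=\operatorname{Cov}_\nu(\xi,G)\le s\operatorname{Cov}_\nu(\xi,K_\nu)=s\,\mathbb E_\nu[\xi'\tau]\le\frac s2\,\mathbb E_\nu\tau^4 .$$

Next, $(1-e^{-u})^2\le5u/12$ for all $u\ge0$. Indeed, the maximizer of $(1-e^{-u})^2/u$ solves $e^u=1+2u$, and it exceeds $1.2$ because $e^{1.2}<3.4$. The maximum equals $4u/(1+2u)^2$, which is less than $4.8/3.4^2<5/12$.

Since $\tau^2=1-e^{-2G}$, it follows that $\mathbb E_\nu\tau^4\le\min\{1,\frac56\varphi'(\nu)\}$. Integrating over $\nu\in[\alpha,1]$ and using $\bar\alpha\le\lambda/s$ from (5), we obtain
$$\frac{2\Xi_\alpha}s\ge1-p-\zeta\lambda,\qquad\zeta\triangleq\min\Big\{\frac1s,\frac5{12}\Big\}.$$

*Step 5: Proof of (17).* Let $\lambda_0=\frac32\ln(1/p)$. If $\lambda\ge\lambda_0$, the term $p$ alone proves (17). Otherwise, by Steps 3 and 4, it suffices that
$$\Phi(u)\triangleq pe^{u/4}+1-p-\zeta u-e^{-5u/12}\ge0\qquad\text{on }[0,\lambda_0].$$
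On this interval $pe^{u/4}\le e^{-5u/12}$, so $\Phi''<0$. Also $\Phi(0)=0$ and $\Phi(\lambda_0)=1-p-\zeta\lambda_0$. It remains to check that
$$\frac{1-p}{\ln(1/p)}\ge\frac32\,\zeta ,\tag{18}$$
whose left side increases with $p$.

The binary entropy of $u$ is at most $2\sqrt{u(1-u)}$ bits, which gives the standard bound $C\ge(1-e^{-s/2})\ln2$. This exceeds $1/2$ at $s=e$. By (5), $C$ increases with $s$ and $C/s$ decreases, so $p\ge1/\max\{s,e\}$. For $s\le e$, (18) follows from $1-1/e>5/8$. For $s\ge e$, it follows from $s-1\ge\frac32\ln s$. ∎

*Proof of Theorem 1.* By the chain rule, $I(\mathbf X;\mathbf Y)=C\sum_j\mathbb E\,\kappa(B_j^1)$. Lemmas 1, 3 and 2, in this order, give
$$\frac{ns}2-\frac{\Psi_{\mathcal C}(\alpha)}{\alpha\bar\alpha}
\ge L_\alpha\sum_j\mathbb E\,\tilde\kappa(B_j^\alpha)
\ge L_\alpha\sum_j\mathbb E\,\kappa(\Gamma(B_j^\alpha))
\ge\frac{L_\alpha}C\,I(\mathbf X;\mathbf Y).$$
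A preamble followed by $n_{\rm c}$ uncoded bits has $I(\mathbf X;\mathbf Y)=n_{\rm c}C$ and $\Psi_{\mathcal C}=\Psi_{\rm H}$, so it attains equality. ∎

### B. Converse Bound for Finite Length

**Theorem 2.** *Suppose that a linear code of length $n$ and size $M$, with any receiver, satisfies $P_{\rm FA}\le\epsilon_{\rm FA}$, $P_{\rm MD}\le\epsilon_{\rm MD}$ and $P_{\rm IE}\le\epsilon_{\rm IE}$, where all three targets lie in $(0,1)$. Put*
$$J=\ln M-\sqrt{\frac{2ns}{1-\epsilon_{\rm IE}}}-\ln\frac2{1-\epsilon_{\rm IE}} .$$
*Then $J\le nC$, and there is an $\alpha\in[0,1]$ such that*
$$\bar\alpha\ln\frac1{\epsilon_{\rm FA}}+\alpha\ln\frac1{\epsilon_{\rm MD}}
\le\alpha\bar\alpha\Big(\frac{ns}2-\frac{L_\alpha}C J\Big)+\sqrt{2ns}+\ln4 .\tag{19}$$

*Proof.* The function $\ell$ is convex, and $\nabla\ell(\mathbf y)=\mathbb E[\mathbf X|\mathbf Y=\mathbf y]\in[-1,1]^n$. It is invariant under $\mathbf y\mapsto\mathbf x\odot\mathbf y$ for $\mathbf x\in\mathcal C$.

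*Decoding.* The information density $\imath=\mathbf X^{\rm T}\mathbf Y-ns/2-\ell(\mathbf Y)$ has the same law for every transmitted word. The Gaussian Poincaré inequality therefore gives
$$\operatorname{Var}\imath\le s\,\mathbb E\|\mathbf X-\nabla\ell(\mathbf Y)\|^2\le ns .$$
The Verdú–Han bound [14] states that $P_{\rm IE}\ge\Pr\{\imath\le\ln M-u\}-e^{-u}$ for $u>0$. Take $e^{-u}=(1-\epsilon_{\rm IE})/2$. Chebyshev's inequality then yields $J\le I(\mathbf X;\mathbf Y)\le nC$.

*Detection.* We follow the tilting argument of [15]. Let $d\hat P_\alpha=e^{\alpha\ell+\Psi_{\mathcal C}(\alpha)}dP_0$, which is proportional to $e^{-\bar\alpha\ell}dP_{\mathcal C}$. By invariance, $\ell$ has the same law under $\hat P_\alpha$ as under the density proportional to
$$\exp\Big(-\frac{\|\mathbf y\|^2}{2s}+\mathbf 1^{\rm T}\mathbf y-\bar\alpha\,\ell(\mathbf y)\Big).$$
The negative logarithm of this density has Hessian at least $\mathbf I_n/s$. By the Brascamp–Lieb inequality [16], the variance of $\ell$ is thus at most $s\,\mathbb E\|\nabla\ell\|^2\le ns$.

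Let $\bar\ell(\alpha)$ be the mean of $\ell$ under $\hat P_\alpha$. It is continuous and nondecreasing in $\alpha$. The event $|\ell-\bar\ell(\alpha)|\le\sqrt{2ns}$ has probability at least $1/2$ under $\hat P_\alpha$. Splitting it according to the detector's decision gives
$$\tfrac12\le e^{\Psi_{\mathcal C}(\alpha)+\sqrt{2ns}}\Big(\epsilon_{\rm FA}e^{\alpha\bar\ell(\alpha)}+\epsilon_{\rm MD}e^{-\bar\alpha\bar\ell(\alpha)}\Big).$$
Choose $\alpha$ with $\bar\ell(\alpha)=\ln(\epsilon_{\rm MD}/\epsilon_{\rm FA})$. If this value lies below or above the range of $\bar\ell$, choose $\alpha=0$ or $\alpha=1$, respectively. In every case, each term in parentheses is at most $\epsilon_{\rm FA}^{\bar\alpha}\epsilon_{\rm MD}^{\alpha}$. Theorem 1, together with $\Psi_{\mathcal C}(0)=\Psi_{\mathcal C}(1)=0$, now gives (19). ∎

### C. The Optimal Rate of Linear Codes

Fix $E_{\rm FA},E_{\rm MD}>0$. A rate $R\ge0$ is *achievable* if some sequence of codes and receivers satisfies $P_{\rm IE}\to0$ and
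$$\liminf\frac{\ln M}n\ge R,\qquad
\liminf\frac{-\ln P_{\rm FA}}n\ge E_{\rm FA},\qquad
\liminf\frac{-\ln P_{\rm MD}}n\ge E_{\rm MD}.$$
Define
$$g_\alpha=\frac s2-\frac{E_{\rm FA}}\alpha-\frac{E_{\rm MD}}{\bar\alpha}.$$
Its maximum over $\alpha\in(0,1)$ is $s/2-(\sqrt{E_{\rm FA}}+\sqrt{E_{\rm MD}})^2$.

**Theorem 3.** *Let $s,E_{\rm FA},E_{\rm MD}>0$. If $\sqrt{E_{\rm FA}}+\sqrt{E_{\rm MD}}>\sqrt{s/2}$, linear codes achieve no rate. Otherwise, their largest achievable rate is*
$$R_{\rm lin}=C\cdot\min\Big\{1,\ \max_{0<\alpha<1}\frac{g_\alpha}{L_\alpha}\Big\}.\tag{20}$$
*It is attained by HyPED with payload fraction $R_{\rm lin}/C$. The converse remains true if only $\limsup P_{\rm IE}<1$ is required.*

*Proof.* For the converse, fix positive exponents slightly below $E_{\rm FA}$ and $E_{\rm MD}$, and apply Theorem 2 with the corresponding targets. Divide (19) by $n$ and pass to a subsequence on which $\alpha$ converges. Then let the two exponents increase to $E_{\rm FA}$ and $E_{\rm MD}$, again using compactness of $[0,1]$. We obtain $R\le C$ and, for some $\alpha\in[0,1]$,
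$$\bar\alpha E_{\rm FA}+\alpha E_{\rm MD}\le\alpha\bar\alpha\,(s/2-RL_\alpha/C).$$
The left side is positive, so $0<\alpha<1$. The inequality then reads $R\le Cg_\alpha/L_\alpha$.

For achievability, let $\alpha$ attain the maximum in (20). It exists because $g_\alpha\to-\infty$ at both endpoints. Set $n_{\rm c}=\lfloor nR_{\rm lin}/C\rfloor$, so that $n_{\rm c}L_\alpha\le ng_\alpha$. Choose $\gamma$ with $\alpha\gamma+\Psi_{\rm H}(\alpha)=nE_{\rm FA}$. Then (3) gives $P_{\rm FA}\le e^{-nE_{\rm FA}}$ and
$$-\ln P_{\rm MD}\ge nE_{\rm MD}+\bar\alpha\,(ng_\alpha-n_{\rm c}L_\alpha)\ge nE_{\rm MD}.\tag{21}$$
For the payload, use linear codes with rate tending to $C$ and vanishing synchronous error probability [17]. By the union bound, $P_{\rm IE}\to0$. ∎

The infeasibility condition is the exponential form of the blocklength converse in [7, Th. 1]. At the other extreme, (20) shows that linear codes retain the full capacity exactly when the energy detector, that is, (1) with $n_{\rm p}=0$, already meets both exponents.

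### D. Achievability Bound for Nonlinear Codes

**Theorem 4.** *Let $R^*$ be the supremum of the rates achievable with arbitrary codebooks in $\{\pm1\}^n$.*

*(a) If $0<R_{\rm lin}<C$, then $R^*>R_{\rm lin}$.*

*(b) Fix $s$ and $\alpha\in(0,1)$, and let $E_{\rm FA}=\alpha^2(s/2-g)$ and $E_{\rm MD}=\bar\alpha^2(s/2-g)$. Then*
$$\liminf_{g\downarrow0}\frac{R^*}{R_{\rm lin}}\ge\frac{L_\alpha}C,\qquad\text{and}\qquad\lim_{s\to\infty}\frac{L_\alpha}C=\frac1\alpha .$$
*In particular, $R^*/R_{\rm lin}$ is unbounded over SNRs and exponents.*

*Proof.* We apply the skewed inputs of [6] to the preamble. Keep a payload fraction $\theta$, and replace the preamble by a word of a constant-composition code in which a fraction $d$ of the symbols equals $-1$. By the constant-composition coding theorem, the frame supports the rate
$$\theta C+(1-\theta)\,i_1(1-2d).$$
By (4) and (16), $i_1(b)/(1-b^2)\to s/2$ as $b\to1$. Hence $i_1(1-2d)=2sd\,(1+o(1))$ as $d\to0$.

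Keep the detector (1). Its law in an idle slot is unchanged. In an active slot, its law is shifted by $-2sd\,n_{\rm p}$ for every codeword. The calculation leading to (21) shows that both exponents are met if
$$\theta L_\alpha+2sd(1-\theta)\le g_\alpha .\tag{22}$$

For (a), let $\alpha$ be optimal in (20). For small $d>0$, equality in (22) defines a $\theta\in(0,1)$. The resulting rate is
$$R_{\rm lin}+(1-\theta)\Big(i_1(1-2d)-2sd\,\frac C{L_\alpha}\Big).$$
By (6), this exceeds $R_{\rm lin}$ when $d$ is small.

For (b), the given exponents satisfy
$$g_\nu=g-\Big(\frac s2-g\Big)\frac{(\nu-\alpha)^2}{\nu(1-\nu)} .$$
Only $\nu=\alpha+O(\sqrt g)$ can give a positive value, so $R_{\rm lin}=(1+o(1))\,gC/L_\alpha$. Taking $\theta=0$ and $d=g/(2s)$ in (22) gives $R^*\ge(1+o(1))\,g$. Finally, as $s\to\infty$, we have $C\to\ln2$ and $e^{-\alpha^2s/2}\,\mathbb E\cosh^\alpha(\sqrt sZ)\to2^{\bar\alpha}$. Thus $L_\alpha\to(\ln2)/\alpha$. ∎

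## IV. Comparison of Schemes

### A. Bounds

The schemes considered in [7] yield asymptotic rates of the common form $\min\{C,\max_\alpha\eta_\alpha g_\alpha\}$, whenever this value is nonnegative.

| Scheme | $\eta_\alpha$ |
|---|---|
| Detection from the preamble alone | $2C/s$ |
| Union bound for DAD [7, Th. 2] | $\alpha$ |
| HyPED, and the optimum over all linear codes | $C/L_\alpha$ |

The first row corresponds to a preamble fraction $2(\sqrt{E_{\rm FA}}+\sqrt{E_{\rm MD}})^2/s$. The second restates the condition $\sqrt{E_{\rm FA}+R}+\sqrt{E_{\rm MD}}\le\sqrt{s/2}$. It describes the guarantee of [7], which DAD may exceed on particular codes.

The last coefficient is strictly the largest. Against the first row, this is (6). Against the second, (7) gives $C_\nu=s(1-(1-\nu)q_\nu)-\varphi'(\nu)>\nu s-\varphi'(\nu)$ for $\nu<1$. Since $C_\nu\le C$,
$$\alpha L_\alpha=\frac1{\bar\alpha}\int_\alpha^1\big(\nu s-\varphi'(\nu)\big)\,d\nu<C .$$

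### B. Relation to Short-Block Systems

These results are consistent with the advantage of DAD observed in [7]. At $E_{\rm S}/N_0=-3$ dB, twelve bits would occupy about 25 symbols at capacity. A real payload must be considerably longer to reach an error probability of $10^{-3}$, and HyPED pays the loss $L_\alpha$ for every additional symbol. A detector that uses the code can recover part of this cost.

Theorem 1 limits that recovery. In terms of the Chernoff function, no linear code does better than a HyPED frame whose payload has been shortened to $I(\mathbf X;\mathbf Y)/C$ symbols. Theorem 2 turns this into a converse that is tight at the level of exponents. Its remainder is of order $\sqrt n$, and we do not claim that it is numerically tight at the lengths simulated in [7].

## V. Conclusion and Outlook

We determined the optimal JDD rate of binary linear codes on the BI-AWGN channel at every SNR, for positive detection exponents and vanishing decoding error. A preamble, a capacity-achieving payload code and the detector (1) attain it. No other linear code and no other receiver does better. When detection limits this rate to a value strictly between zero and capacity, a higher rate requires a nonlinear codebook, and sparse modulation of the preamble is enough to obtain one.

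The second-order term of the optimal linear rate, and the trade-off with a prescribed decoding error exponent, are not determined here. Both would help to quantify the benefit of a decoder at moderate lengths.

## References

[1] A. Tchamkerten, V. Chandar, and G. W. Wornell, "Communication under strong asynchronism," *IEEE Trans. Inf. Theory*, 2009.

[2] D. Wang, "Distinguishing codes from noise: Fundamental limits and applications to sparse communication," Master's thesis, MIT, 2010.

[3] D. Wang, V. Chandar, S.-Y. Chung, and G. W. Wornell, "Error exponents in asynchronous communication," *Proc. IEEE ISIT*, 2011.

[4] N. Weinberger and N. Merhav, "Codeword or noise? Exact random coding exponents for joint detection and decoding," *IEEE Trans. Inf. Theory*, 2014.

[5] N. Weinberger and N. Merhav, "Channel detection in coded communication," *IEEE Trans. Inf. Theory*, 2017.

[6] A. Lancho, J. Östman, and G. Durisi, "On joint detection and decoding in short-packet communications," *Proc. IEEE GLOBECOM*, 2021.

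[7] S. Obermüller, J. Clausius, M. Rübenacke, and S. ten Brink, "Bounds for joint detection and decoding on the binary-input AWGN channel," arXiv:2409.01119, 2024.

[8] A. Girish, R. D. H. Cung, and E. Telatar, "On the suboptimality of linear codes for binary distributed hypothesis testing," arXiv:2601.10526, 2026.

[9] Y. Wu, "Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey," arXiv:2608.22837, 2026.

[10] U. Erez, O. Ordentlich, and S. Shamai, "Lower bounds on mutual information for linear codes transmitted over binary input channels, and for information combining," arXiv:2401.14710, 2024.

[11] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[12] G. Reeves and H. D. Pfister, "Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inf. Theory*, 2024.

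[13] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[14] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, 1994.

[15] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Inf. Control*, 1967.

[16] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.

[17] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
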